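# Optimal Privacy Composition with Fully Adaptive Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the optimal composition theorem of differential privacy survives when the parameters of each query are chosen after seeing earlier answers. The natural rule is to keep answering as long as the realized queries would compose to $(\varepsilon,\delta)$ had they been fixed in advance. This rule is known to be invalid. We determine by how much, for $(\varepsilon_t,\delta_t)$-private queries together with exactly accounted Laplace and Gaussian queries, over any number of rounds. With $\varepsilon$ unchanged, its true failure parameter is $\Theta(\delta\log^2(1/\delta))$. Alternatively, $\delta$ is asymptotically preserved when $\varepsilon$ is multiplied by $1+(\frac12+o(1))\ln\ln(1/\delta)/\ln(1/\delta)$. Neither the squared logarithm nor the constant $\frac12$ can be improved by any filter that accepts the same queries. We also give a filter that attains the optimal order by tracking only $O(\log^2(1/\delta))$ additive budgets.

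**Keywords:** Differential privacy, privacy filters, optimal composition, fully adaptive composition.

## 1 Introduction

Private learning systems answer long streams of queries, and their users rarely know beforehand how accurate each answer must be. The classical theory of composition assumes that they do. When all privacy parameters are fixed in advance, the best possible guarantee is given by the optimal composition theorem (Kairouz et al., 2015; Murtagh and Vadhan, 2016). When the parameters depend on earlier answers one needs a *privacy filter* (Rogers et al., 2016), a rule that halts the interaction before a global guarantee is lost.

Most existing filters add up a scalar summary of each query, such as a Rényi divergence (Feldman and Zrnic, 2021; Lécuyer, 2021) or a Gaussian privacy parameter (Smith and Thakurta, 2022; Koskela et al., 2023). This is enough to match advanced composition (Whitehouse et al., 2023), but not optimal composition. The *natural filter* instead applies exact composition to the realized queries. Regehr et al. (2026) and Tran et al. (2026) showed that it is invalid. The former show this even for queries described by ordinary $(\varepsilon_t,\delta_t)$ parameters. They also prove that $T$ symmetric queries yield $(\chi(\varepsilon+1),\chi\delta)$-privacy, with $\chi$ polylogarithmic in $T$, $1/\varepsilon$ and $1/\delta$, and ask whether this gap can be reduced. Their residue filter recovers the non-adaptive number of pure queries on average, in the limit of small queries and a large budget.

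Here we find the exact order of the gap for $(\varepsilon_t,\delta_t)$-private, Laplace and Gaussian queries of arbitrary sizes. No loss in $\varepsilon$ and no dependence on $T$ are needed, and the loss in $\delta$ is a factor $\Theta(\log^2(1/\delta))$. The main ingredient is a converse to Rényi accounting. It states that whenever exact composition accepts a sequence of such queries, its unspent Rényi budgets are large after exponentiating and integrating over all orders. The method of mixtures (Robbins, 1970) then turns this non-adaptive statement into an adaptive guarantee.

**Paper outline:** Section 2 states the problem and constructs an analyst that defeats optimal composition. Section 3 proves the converse to Rényi accounting and derives a filter from it. Section 4 combines the two sides into matching bounds. Section 5 works out two examples and Section 6 concludes. Every proof that is only sketched in the text is given in full in the Appendix.

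## 2 Problem formulation

Throughout, $\varepsilon>0$, $0<\delta\le 1/10$ and $L=\ln(1/\delta)$. The letters $c,C$ denote positive absolute constants. We write $h_x(s)=(1-e^{x-s})_+$.

Fix an ordered pair of neighbouring datasets, and let $P,Q$ be the two output laws of a mechanism. Its *privacy loss distribution* (PLD) $\mu$ is the law of $\ln(dP/dQ)$ under $P$. It lives on $(-\infty,\infty]$ and satisfies
$$\int e^{-s}\,d\mu(s)\le1,\qquad \sup_E\,\{P(E)-e^xQ(E)\}=\int h_x\,d\mu .$$
The mechanism is $(\varepsilon,\delta)$-differentially private (DP) if $\int h_\varepsilon\,d\mu\le\delta$ for every ordered neighbouring pair. Non-adaptive composition convolves PLDs. By Jensen's inequality, convolving with a further PLD never decreases $\int h_x\,d\mu$.

Each query comes with a declared PLD, which must bound these integrals for all real $x$ and all pairs. An $(a,d)$-DP query can always declare the law that equals $\infty$ with probability $d$, and otherwise equals $a$ or $-a$ with odds $e^a:1$ (Kairouz et al., 2015). Convolving these laws gives the optimal composition theorem. For $d=0$ we call the query *pure*. Its law is the PLD of randomized response.

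**Definition 1 (Regular queries).** A PLD is *top-heavy* if it has bounded support and puts mass at least $1/2$ on the maximum of its support. A PLD is *regular* if it equals $\infty$ with some probability $d<1$ and otherwise follows a PLD that is either top-heavy or Gaussian, $\mathcal N(s^2/2,s^2)$. We call $d$ its failure mass and the latter PLD its finite part.

All $(a,d)$-DP queries with $d<1$ are regular. So are the exact PLDs of the Gaussian, Laplace and discrete Laplace mechanisms. For the last two, the loss is maximal whenever the noise is zero or points away from the neighbouring value.

A fully adaptive analyst chooses the declared PLD $\mu_t$ as a function of the past. By Blackwell's theorem, each answer is a post-processing of a sample from a pair of distributions whose PLD is exactly $\mu_t$ (Kairouz et al., 2015; Dong et al., 2022). It therefore suffices to consider adapted losses $X_1,\dots,X_T$, where $X_t$ has conditional law $\mu_t$ given the past. The total loss is $S=\sum_tX_t$. After a halt, $\mu_t$ is the point mass at $0$.

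The true privacy of the natural filter at level $\varepsilon+\tau$, for $\tau\ge0$, is the value of
$$\Delta(\tau)=\sup\ \mathbb E\,h_{\varepsilon+\tau}(S) \tag{1a}$$
$$\text{s.t.}\quad \int h_\varepsilon\,d(\mu_1*\cdots*\mu_T)\le\delta\quad\text{with probability one.} \tag{1b}$$
The supremum is over all $T$ and all analysts with regular queries. We write $\Delta^{\rm pure}(\tau)\le\Delta(\tau)$ for the value with pure queries only. A sequence of PLDs that satisfies the inequality in (1b) is called *feasible*.

**Definition 2 (Matching filter).** A filter *matches optimal composition* at $(\varepsilon,\delta)$ if it accepts every feasible sequence of regular queries.

The natural filter accepts exactly the feasible sequences. Hence $\Delta(\tau)$ is the best guarantee that any matching filter can have. If adaptivity were free we would have $\Delta(0)=\delta$. The next result shows that the ratio $\Delta(0)/\delta$ is unbounded.

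**Proposition 3 (Optimal composition fails by a factor $L^2$).**

(a) If $\delta$ is below an absolute constant, $1/L\le\varepsilon\le L$ and $0\le\tau\le L^{-5}$, then
$$\Delta^{\rm pure}(\tau)\ge c\,\delta L\min\{L,\ln(1/\tau)\}.$$

(b) Fix $\varepsilon,\alpha>0$ and let $\tau=\alpha\varepsilon(\ln L)/L$. Then $\Delta^{\rm pure}(\tau)\ge\delta L^{1-2\alpha-o(1)}$ as $\delta\to0$.

*Proof (sketch).* The analyst issues many tiny queries, so that the loss evolves as a Brownian motion, and inspects it at geometrically spaced times. Once the loss is unusually large, it issues a few larger queries that reach just beyond $\varepsilon+\tau$ if all of them come out positive. Their number is chosen so that the realized sequence uses up nearly all of $\delta$. At each inspection there are $\Theta(L)$ distinguishable levels of surprise, and each contributes order $\delta$ to (1a). For $\tau=0$ there is room for $\Theta(L)$ inspections. ∎

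Scanning over scales also underlies the iterated-logarithm lower bound of Rogers et al. (2016) for privacy odometers.

## 3 Fully adaptive composition with additive budgets

We now show that the analyst of Proposition 3 is essentially the worst one. To do so we replace (1b) by a condition on quantities that change additively from round to round.

**Definition 4 (Rényi budgets).** Let $d_t$ be the failure mass of $\mu_t$, and let $\Lambda_t(\lambda)$ be the logarithm of the moment generating function of its finite part. The budget of order $\lambda\ge0$ left at the end of the interaction is
$$B(\lambda)=\lambda\varepsilon-\sum_{t=1}^T\Lambda_t(\lambda).$$

The function $B$ is concave and $B(0)=0$. Every PLD has nonnegative mean, so $B'\le\varepsilon$.

### 3.1 Validity of mixtures of budgets

The following lemma mixes the supermartingales behind Rényi filters (Feldman and Zrnic, 2021; Whitehouse et al., 2023). It uses the standard conversion to $(\varepsilon,\delta)$-DP (Canonne et al., 2020).

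**Lemma 5 (Mixture bound).** Let $w$ be a deterministic finite measure on $[0,\infty)$ and let $J>0$. Suppose that $\int e^{B}\,dw\ge J$ almost surely on the event $\{S>\varepsilon\}$. Then for all $\tau\ge0$,
$$\mathbb E\,h_{\varepsilon+\tau}(S)\le \mathbb P(S=\infty)+\frac1J\int\frac{e^{-\lambda\tau}}{1+\lambda}\,dw(\lambda).$$
Moreover, (1b) implies $\mathbb P(S=\infty)\le\delta$.

*Proof.* The variable $W(\lambda)=\prod_t\mathbf 1\{X_t<\infty\}e^{\lambda X_t-\Lambda_t(\lambda)}$ has mean at most $1$, because each factor has conditional mean $1-d_t$. Since $(1-e^{-y})_+\le e^{\lambda y}/(1+\lambda)$ for all real $y$, on $\{S<\infty\}$ we have
$$h_{\varepsilon+\tau}(S)\,e^{B(\lambda)}\le\frac{e^{-\lambda\tau}}{1+\lambda}W(\lambda).$$
Integrating against $w$ and taking expectations proves the first claim.

For the second, (1b) gives $\prod_t(1-d_t)\ge1-\delta$. The variable $\prod_t\mathbf 1\{X_t<\infty\}/(1-d_t)$ has mean $1$, so $\mathbb P(S<\infty)\ge1-\delta$. ∎

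### 3.2 Feasible sequences leave large budgets

This subsection concerns one fixed sequence of PLDs, so no adaptivity is involved. Let $X_1,\dots,X_T$ be independent with top-heavy laws. Write $X_t=a_t-G_t$, where $a_t$ is the maximum of the support. Thus $G_t\ge0$ and $\mathbb P(G_t=0)\ge1/2$.

Let $Y=\sum_tX_t-\varepsilon$, and let $\mathbb P_\lambda$ be the tilted measure with density $e^{\lambda Y+B(\lambda)}$. The $X_t$ remain independent under $\mathbb P_\lambda$. Define a smoothed step $f$ by $f(v)=0$ for $v\le0$, $f(v)=3v^2-2v^3$ on $[0,1]$, and $f(v)=1$ for $v\ge1$. Put
$$F(\lambda)=\mathbb E_\lambda f\big((1+\lambda)Y\big),\qquad K(\lambda)=\sum_t\mathbb E\min\{1,\lambda G_t\}^2,\qquad \omega(x)=\min\{|x|,x^2\}.$$

Tilting is commonly used to approximate a privacy profile at one saddle point (Alghamdi et al., 2023). We instead follow $F$ as $\lambda$ grows. We bound its speed by a sum over pivotal queries, in the manner of the Margulis–Russo formula (Russo, 1981).

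**Lemma 6 (Speed of the tilted tail).** Suppose that $\mathbb E\,h_0(Y)\le\delta\le1/8$. Then for all $\lambda\ge0$:

(i) $\sum_t\mathbb E\,\omega(G_t)\le180(1+\varepsilon)$;

(ii) $F'(\lambda)\le C\,(1+\varepsilon+K(\lambda))\,\delta\,e^{B(\lambda)}$;

(iii) if $F(\lambda)\le1/2$, then $e^{B(\lambda)}\ge e^{K(\lambda)/18}/(4e)$.

*Proof (sketch).* Part (i) follows by bounding the mean of the total loss. For (ii), the derivative is essentially a sum of covariances, one per query. Each is charged to the outcome in which that query takes its maximal value. Part (iii) compares $\mathbb P$ and $\mathbb P_\lambda$ through their Hellinger affinity. ∎

**Theorem 7 (Converse to Rényi accounting).** Every feasible sequence of regular PLDs satisfies
$$\int_0^{1/\delta}e^{B(\lambda)}\,d\lambda\ \ge\ J_0:=\frac{c}{(L+\varepsilon)\,\delta}.$$

*Proof.* Replacing each PLD by its finite part preserves feasibility and does not change $B$. Suppose first that all finite parts are top-heavy. In this case we only need $\delta\le1/8$.

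Since $f\le2h_0$, we have $F(0)\le1/4$. Let $\lambda_*$ be the largest number in $[0,1/\delta]$ such that $F\le1/2$ on $[0,\lambda_*]$. There are three cases.

1. Suppose $\lambda_*=1/\delta$. By Lemma 6(iii), the integral is at least $1/(4e\delta)$.
2. Suppose $B(\lambda)\ge2L$ for some $\lambda\in[1,\lambda_*]$. By concavity, $B\ge L$ on $[\lambda/2,\lambda]$, and the integral is at least $1/(2\delta)$.
3. Otherwise $F(\lambda_*)=1/2$, and $K\le C(L+\varepsilon)$ on $[0,\lambda_*]$. This last bound follows from Lemma 6(i) for $\lambda\le1$, and from Lemma 6(iii) for $\lambda\ge1$. Integrating Lemma 6(ii) gives
$$\frac14\le F(\lambda_*)-F(0)\le C(L+\varepsilon)\,\delta\int_0^{\lambda_*}e^{B(\lambda)}\,d\lambda .$$

Finally, replace each Gaussian $\mathcal N(s^2/2,s^2)$ by $n$ pure queries of size $a=s/\sqrt n$. Their total loss converges in law to the Gaussian. Its log moment generating function,
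$$n\ln\frac{\cosh((\lambda+1/2)a)}{\cosh(a/2)},$$
converges to $s^2\lambda(\lambda+1)/2$ uniformly on compact sets. For any $\delta_1\in(\delta,1/8]$, the top-heavy case applies with $\delta_1$ once $n$ is large. Let $n\to\infty$ and then $\delta_1\downarrow\delta$. ∎

### 3.3 A filter with finitely many budgets

Computing the optimal composition of $(\varepsilon_t,\delta_t)$-DP queries exactly is #P-complete (Murtagh and Vadhan, 2016). Theorem 7 allows a filter to match it without computing it.

> **Algorithm 1: Mixture filter**
>
> **Input:** $\varepsilon$, $\delta$ and a target $\delta'$.
>
> Set $n=\lceil2L^2\rceil$ and $r=\delta'/2$.
> For $0\le i<n$, set $\lambda_i=(1+1/L)^i-1$ and $B_i=\lambda_i\varepsilon$.
>
> **For** $t=1,2,\dots$:
> 1. Receive a query. Set $r\leftarrow r-d_t$ and $B_i\leftarrow B_i-\Lambda_t(\lambda_i)$ for all $i$.
> 2. If $r\ge0$ and $\frac1n\sum_i(1+\lambda_i)e^{B_i}\ge2/\delta'$, answer the query. Otherwise halt.

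**Theorem 8 (The mixture filter matches optimal composition).** Every interaction with Algorithm 1 is $(\varepsilon,\delta')$-DP. If $\varepsilon\le L$ and $\delta'\ge C\delta L^2$, the algorithm matches optimal composition at $(\varepsilon,\delta)$.

*Proof (sketch).* Validity is Lemma 5 for a discrete measure. The sum in step 2 is, up to scaling, a Riemann sum for the integral in Theorem 7. ∎

## 4 The price of full adaptivity

We first let the loss fall on $\delta$, and then on $\varepsilon$.

**Theorem 9 (Price in $\delta$).** For all $\varepsilon>0$ and $\tau\ge0$,
$$\Delta(\tau)\le\delta+C\delta\,(L+\varepsilon)\ln\big(1+\min\{1/\delta,1/\tau\}\big).$$
In the range of Proposition 3(a), both $\Delta(\tau)$ and $\Delta^{\rm pure}(\tau)$ are therefore of order $\delta L\min\{L,\ln(1/\tau)\}$. In particular, for $1/L\le\varepsilon\le L$,
$$\Delta(0)=\Theta\big(\delta\ln^2(1/\delta)\big).$$

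*Proof.* By Theorem 7, Lemma 5 applies with $J=J_0$ and with $w$ the Lebesgue measure on $[0,1/\delta]$. The resulting integral is at most $\ln(1+1/\delta)$. For $\tau>0$, integration by parts and Jensen's inequality also bound it by
$$\int_0^\infty\tau e^{-\lambda\tau}\ln(1+\lambda)\,d\lambda\le\ln(1+1/\tau).$$
The lower bound is Proposition 3(a). ∎

**Theorem 10 (Price in $\varepsilon$).** Fix $\varepsilon,\alpha>0$ and let $\tau=\alpha\varepsilon(\ln L)/L$. As $\delta\to0$,
$$\Delta^{\rm pure}(\tau)=\delta L^{1-2\alpha+o(1)},\qquad \Delta(\tau)\le\delta+\delta L^{1-2\alpha+o(1)}.$$
Hence the least $\varepsilon'$ for which the natural filter on pure queries is $(\varepsilon',\delta)$-DP is
$$\varepsilon'=\varepsilon\left(1+\Big(\frac12+o(1)\Big)\frac{\ln\ln(1/\delta)}{\ln(1/\delta)}\right).$$
An $\varepsilon'$ of the same form gives $(\varepsilon',(1+o(1))\delta)$-DP for all regular queries.

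*Proof (sketch).* Top-heavy laws have nonpositive skewness under every tilt $\lambda\ge0$. This forces a constant fraction of the bound in Theorem 7 to come from orders above roughly $2L/\varepsilon$. At those orders, the factor $e^{-\lambda\tau}$ in Lemma 5 is at most $L^{-2\alpha+o(1)}$. ∎

**Remark 11 (Additive budgets suffice).** Proposition 3 applies to every matching filter, whatever its memory or running time. For $1/L\le\varepsilon\le L$, Algorithm 1 is thus optimal up to a constant factor in $\delta'$. It stores $O(L^2)$ numbers, regardless of the number of queries.

## 5 Examples

We evaluate the budgets in two opposite regimes.

First take pure queries of sizes $a_t$ with $\sum_ta_t\le\varepsilon$. Then $B\ge0$ everywhere, so the integral in Theorem 7 is at least $1/\delta$. This is why very large orders are included: they certify the sequences accepted by basic composition.

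Next take a single Gaussian query $\mathcal N(s^2/2,s^2)$ that makes (1b) tight, and put $z=\varepsilon/s-s/2$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Then $B(\lambda)=\lambda sz-\lambda^2s^2/2$, and
$$\int_0^\infty e^{B}\,d\lambda=\frac{\Phi(z)}{s\varphi(z)},\qquad \delta=\varphi(z)\int_0^\infty(1-e^{-sx})e^{-zx-x^2/2}\,dx .$$
For fixed $\varepsilon$ and $s\to0$ we get $\delta\sim s\varphi(z)/z^2$. The first integral is therefore asymptotic to $1/(2L\delta)$, so the factor $L$ in Theorem 7 is necessary. The other factor $L$ in Theorem 9 counts the dyadic scales of $\lambda$ between the two examples.

## 6 Conclusions

We have determined the cost of applying optimal composition to adaptively chosen privacy parameters. For $(\varepsilon_t,\delta_t)$-DP, Laplace and Gaussian queries, *i)* the cost is a factor $\Theta(\log^2(1/\delta))$ in $\delta$, *ii)* it can be traded for a vanishing relative increase of $\varepsilon$, whose leading constant is $1/2$, and *iii)* a polylogarithmic number of additive budgets attains the optimal order. We have not optimized the absolute constants. The results do not cover exact accounting of the subsampled Gaussian mechanism, whose PLD is not regular.

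## Appendix

### Proof of Proposition 3

**Parameters.** Take $1\le z_-<z_+\le2z_-$ and $\sigma_j=4^{j-1}\sigma_1\le1$ for $j=1,\dots,m$, and set $\sigma_0=0$. For $\sigma\in\{\sigma_1,\dots,\sigma_m\}$ and $z\in(z_-,z_+)$, define
$$\lambda=\frac z\sigma,\qquad R=\varepsilon+\tau+\frac1\lambda-\frac{\sigma^2}2-\sigma z,$$
$$A=e^{2+\lambda\tau}\,\frac{\sigma\varphi(z)}{z^2},\qquad \bar N=1+\max\{R,\,4\ln(2A/\delta)\}.$$
Assume that, for all such $\sigma$ and $z$,
$$me^{-z_-^2/8}\le\frac12,\quad \frac{\varepsilon}{\sigma_m}-\frac{\sigma_m}2\ge\sqrt{2L},\quad R>0,\quad A\ge\delta,\quad \frac{2\lambda R}{\bar N}\ge\ln\bar N. \tag{2}$$
We show that
$$\Delta^{\rm pure}(\tau)\ge\frac{\delta}{120}\sum_{j=1}^m\int_{z_-}^{z_+}z\,e^{-z\tau/\sigma_j}\,dz. \tag{3}$$

**The analyst.** We allow Gaussian queries for now and remove them below. At stage $j$, the analyst issues a Gaussian query of variance $\sigma_j^2-\sigma_{j-1}^2$. The loss so far is then $\sigma_j^2/2+\sigma_jZ_j$, where $Z_j$ is standard normal.

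At the first stage with $z=Z_j\in(z_-,z_+)$, the analyst sets $\sigma=\sigma_j$, issues $N$ pure queries of size $a=R/N$, and stops. If there is no such stage, it stops after stage $m$.

The probability that all $N$ pure losses are positive is $\pi_N=(1+e^{-R/N})^{-N}$, with $\pi_0=1$. We let $N$ be the least integer with $A\pi_N\le\delta/2$. Since $A\ge\delta$, we have $N\ge1$. The derivative of $-\ln\pi_N$ in the real variable $N$ is the entropy of a Bernoulli variable, so it lies in $(0,\ln2]$. Hence $\pi_N\ge\pi_{N-1}/2$. Also $\pi_N\le e^{-N/4}$ whenever $N\ge R$. It follows that
$$\delta/4\le A\pi_N\le\delta/2,\qquad N\le\bar N,\qquad Ne^{-2\lambda a}\le1. \tag{4}$$

**Feasibility.** On a path with no pure queries, the integral in (1b) is at most $\Phi(-\sqrt{2L})\le\delta/2$.

On a path that stops at $(\sigma,z)$, the convolution of the declared PLDs is the law of
$$\varepsilon+\sigma(Z-z)+\tau+1/\lambda-2aV.$$
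Here $Z$ is standard normal and $V$ is an independent count of the negative pure losses. Since $\varphi(z+x)\le\varphi(z)e^{-zx}$, every real $y$ satisfies
$$\mathbb E\big(\sigma(Z-z)+y\big)_+\le\frac{\sigma\varphi(z)}{z^2}\,e^{\lambda y}.$$
Moreover, (4) gives $\mathbb E e^{-2\lambda aV}=\pi_N(1+e^{-a-2\lambda a})^N\le e\,\pi_N$. As $h_\varepsilon(s)\le(s-\varepsilon)_+$, the integral in (1b) is at most $A\pi_N\le\delta/2$.

**The true privacy loss.** If all pure losses are positive, then $S=\varepsilon+\tau+1/\lambda$, so $h_{\varepsilon+\tau}(S)\ge1/(2\lambda)$. Together with (4), this gives
$$\mathbb E\,h_{\varepsilon+\tau}(S)\ge\sum_j\mathbb E\Big[\frac{\delta}{8A\lambda}\,\mathbf 1\{Z_i<z_-\ \text{for all } i<j,\ \ z_-<Z_j<z_+\}\Big], \tag{5}$$
where $A$ and $\lambda$ are evaluated at $(\sigma_j,Z_j)$.

Given $Z_j=z\in(z_-,z_+)$, each earlier $Z_i$ is normal with variance at most $1$ and mean at most $z/4\le z_-/2$. By (2), all of them are below $z_-$ with conditional probability at least $1/2$. Since
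$$\frac{\varphi(z)}2\cdot\frac{\delta}{8A\lambda}=\frac{\delta\,z\,e^{-\lambda\tau}}{16e^2}\qquad\text{and}\qquad 16e^2<120,$$
the right side of (5) strictly exceeds the right side of (3).

**Removing the Gaussians.** Replace each Gaussian query of variance $s^2$ by $n$ pure queries of size $s/\sqrt n$. Keep the same decision rule as a function of the accumulated losses.

As $n\to\infty$, the law of the loss after each stage converges to the Gaussian one in Kolmogorov distance. Because $h_\varepsilon$ is monotone with values in $[0,1]$, the integral in (1b) changes by at most that distance on every path. All paths are therefore feasible for large $n$.

Inequality (5) still holds. Its integrand is a nonnegative lower semicontinuous function of $(Z_1,\dots,Z_m)$, and this vector converges in law. The portmanteau theorem now proves (3).

**Part (a).** Take $z_+=2z_-=\sqrt L$ and $\sigma_1=\max\{\tau\sqrt L,\delta^{1/3}\}$. Let $m$ be maximal with $\sigma_m\le L^{-3}$. For small $\delta$ we have $L^{-3}/\sigma_1\ge\min\{1/\tau,1/\delta\}^{0.3}$, and so
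$$c\min\{L,\ln(1/\tau)\}\le m\le L.$$
Furthermore,
$$\lambda\tau\le1,\quad \lambda\ge L^3,\quad \varepsilon/\sigma_m\ge L^2,\quad \delta^{5/6}/L\le A\le1,\quad \varepsilon/2\le R\le\varepsilon+1.$$
Thus $\bar N\le5L$ and $2\lambda R/\bar N\ge L/5$, so (2) holds. Each integral in (3) is at least $3L/(8e)$, which proves (a).

**Part (b).** Put $\theta=(\ln L)^{-3}$ and take
$$m=1,\quad \sigma_1=\Big(1-\frac1{\ln L}\Big)\frac{\varepsilon}{\sqrt{2L}},\quad z_-^2=2L(1-2\theta),\quad z_+^2=2L(1-\theta).$$
The first two conditions in (2) hold for small $\delta$. Uniformly in $z$, we have
$$\lambda=(2+o(1))\frac L\varepsilon,\qquad e^{\lambda\tau}=L^{2\alpha+o(1)},\qquad \frac{\varepsilon}{2\ln L}\le R\le2\varepsilon.$$
Up to an error $O(\ln L)$, the quantity $\ln(A/\delta)$ lies between $\theta L$ and $2\theta L$. Hence $A\ge\delta$, $\bar N\le9\theta L$ and $2\lambda R/\bar N\ge(\ln L)^2/9$. This verifies (2), and (3) gives $\Delta^{\rm pure}(\tau)\ge\delta\,\theta L^{1-2\alpha-o(1)}$. Since $\theta=L^{-o(1)}$, part (b) follows. ∎

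### Proof of Lemma 6

Write $h=h_0$. We use the elementary inequalities
$$h(y)\ge\frac y{1+y}\quad(y\ge0),\qquad e^{-x}-1+x\ge\frac{x^2}{2+x_+}\ge\frac{\omega(x)}3\quad(x\in\mathbb R). \tag{6}$$

**Part (i).** Removing queries preserves feasibility, so $h_\varepsilon(a_t)/2\le\delta$. Hence $a_t\le\varepsilon+1$.

Since $\mathbb Ee^{-X_t}\le1$, we have $\mathbb E(e^{-X_t}-1+X_t)\le\mathbb EX_t$. By (6),
$$\mathbb E\,\omega(X_t)\le3\,\mathbb EX_t,\qquad \mathbb EX_t^2\le(3+\varepsilon)\,\mathbb EX_t.$$
Let $M=\sum_t\mathbb EX_t$. We have $\mathbb P(Y>1)\le2\delta\le1/2$, so Cantelli's inequality gives
$$M\le\varepsilon+1+\sqrt{(3+\varepsilon)M}.$$
Therefore $M\le3\varepsilon+5$.

Next, $\omega(G_t)\le4\omega(a_t)+4\omega(X_t)$, and top-heaviness gives $\omega(a_t)\le2\,\mathbb E\,\omega(X_t)$. Thus $\sum_t\mathbb E\,\omega(G_t)\le36M\le180(1+\varepsilon)$.

**Part (ii).** Put $b=1+\lambda$ and
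$$\psi=\mathbb E_\lambda\big[h(Y)e^{-\lambda Y}\big]=e^{B(\lambda)}\,\mathbb E\,h(Y)\le\delta e^{B(\lambda)}.$$
All variables are bounded and $f$ is continuously differentiable, so
$$F'(\lambda)=\mathbb E_\lambda[Yf'(bY)]+\sum_t\operatorname{Cov}_\lambda\big(X_t,f(bY)\big). \tag{7}$$
The first integrand vanishes unless $0<Y<1/b$. On that range, $Yf'(bY)\le\frac32Y\le3e\,h(Y)e^{-\lambda Y}$. So the first term is at most $9\psi$.

To handle the covariances, we claim that for all $u\ge0$ and real $y$,
$$u\,e^{-\lambda u}\big[f(by)-f(by-bu)\big]\le50\,\kappa(u)\,h(y)e^{-\lambda y}, \tag{8}$$
where $\kappa(u)=\min\{1,bu\}^2\max\{1,u\}$.

The bracket vanishes unless $0<y<u+1/b$. On that range it is at most $6\min\{1,bu\}\min\{1,by\}$, and $e^{-\lambda u}\le e\cdot e^{-\lambda y}$. We consider three cases.

- If $bu\le1$, then $y\le2$, so $y\le3h(y)$. The left side of (8) is at most $6(bu)^2ye^{-\lambda u}\le18e\,(bu)^2h(y)e^{-\lambda y}$.
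- If $bu>1$ and $y\ge u/2$, then $h(y)\ge\min\{1,u\}/3$. The left side is at most $6ue^{-\lambda u}\le18e\max\{1,u\}\,h(y)e^{-\lambda y}$.
- If $bu>1$ and $y<u/2$, use $\min\{1,by\}\le2b\,h(y)$ and $e^{-\lambda u}\le e^{-\lambda u/2}e^{-\lambda y}$. Since $bu\,e^{-\lambda u/2}\le u+2/e\le2\max\{1,u\}$, the left side is at most $24\max\{1,u\}\,h(y)e^{-\lambda y}$.

This proves (8).

Now let $Y^t=Y+G_t$, which is independent of $G_t$. Conditionally on $Y^t$, the covariance of $X_t$ and $f(bY)$ equals the covariance of $G_t$ and $f(bY^t)-f(bY^t-bG_t)$. Both of these variables are nonnegative, so
$$\operatorname{Cov}_\lambda\big(X_t,f(bY)\big)\le\mathbb E_\lambda\Big[G_t\big(f(bY^t)-f(bY^t-bG_t)\big)\Big].$$
The law of $G_t$ under $\mathbb P_\lambda$ has density $e^{-\lambda u}/\mathbb Ee^{-\lambda G_t}$ with respect to its law under $\mathbb P$. By top-heaviness, $1/\mathbb Ee^{-\lambda G_t}\le2\,\mathbb P_\lambda(G_t=0)$. Applying (8),
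$$\operatorname{Cov}_\lambda\big(X_t,f(bY)\big)\le100\,\mathbb E\kappa(G_t)\;\mathbb P_\lambda(G_t=0)\,\mathbb E_\lambda\big[h(Y^t)e^{-\lambda Y^t}\big]\le100\,\mathbb E\kappa(G_t)\,\psi.$$
The last step uses that $Y=Y^t$ on $\{G_t=0\}$.

Finally, $\kappa(u)\le2\min\{1,\lambda u\}^2+2\omega(u)$. Substituting into (7) and using part (i) proves (ii).

**Part (iii).** Let $U_t=e^{-\lambda G_t/2}\in(0,1]$. The variable $1-U_t$ vanishes with probability at least $1/2$. By Cauchy–Schwarz and (6),
$$\operatorname{Var}U_t\ge\tfrac12\,\mathbb E(1-U_t)^2\ge\tfrac1{18}\,\mathbb E\min\{1,\lambda G_t\}^2 .$$
Let $\ell=e^{\lambda Y+B(\lambda)}$ be the density of $\mathbb P_\lambda$. By independence,
$$\big(\mathbb E\sqrt\ell\,\big)^2=\prod_t\frac{(\mathbb EU_t)^2}{\mathbb EU_t^2}\le\prod_t(1-\operatorname{Var}U_t)\le e^{-K(\lambda)/18}.$$
If $F(\lambda)\le1/2$, then $\mathbb P_\lambda(Y<1/b)\ge1/2$. On that event, $\ell\le e^{1+B(\lambda)}$. Hence
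$$\tfrac12\le e^{(1+B(\lambda))/2}\,\mathbb E\sqrt\ell,$$
and squaring proves (iii). ∎

### Proof of Theorem 8

Apply Lemma 5 to the answered queries, with $J=2/\delta'$ and with $w$ giving mass $(1+\lambda_i)/n$ to $\lambda_i$. If $S>\varepsilon$, some query was answered. The test passed by the last answered query is then exactly the hypothesis of the lemma. Moreover, $\mathbb P(S=\infty)\le\mathbb E\sum_td_t\le\delta'/2$. Therefore $\mathbb E\,h_\varepsilon(S)\le\delta'$.

Now take a feasible sequence. Its prefixes are feasible too, so it is enough to check the test at its last query.

First, $\sum_td_t\le-\ln(1-\delta)\le2\delta$, so $r\ge0$.

Second, we show that the average in step 2 is at least $c/(\delta L^2)$. If $B(\lambda_i)\ge L$ for some $i$, this average is at least $1/(n\delta)$ and we are done. Otherwise, concavity and $B'\le\varepsilon\le L$ give
$$B'(\lambda_i)\le L\min\{1,1/\lambda_i\}\le\frac{2L}{1+\lambda_i}\qquad(0\le i<n).$$
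Since $\lambda_{i+1}-\lambda_i=(1+\lambda_i)/L$, we obtain $B\le B(\lambda_i)+2$ on $[\lambda_i,\lambda_{i+1}]$. Also $\lambda_n=(1+1/L)^n-1\ge1/\delta$. By Theorem 7,
$$\frac{c}{2L\delta}\le\int_0^{1/\delta}e^B\,d\lambda\le\frac{e^2}L\sum_{i<n}(1+\lambda_i)e^{B(\lambda_i)}.$$
Dividing by $n$ proves the claim. The test is therefore passed when $\delta'\ge C\delta L^2$. ∎

### Proof of Theorem 10

The lower bound is Proposition 3(b). For the upper bound, fix a feasible sequence.

We first show that $B'$ is convex. A Gaussian finite part has $\Lambda_t'''=0$. For a top-heavy one, let $m_k=\mathbb E_\lambda G_t^k$. We may assume $m_1>0$. Tilting by $\lambda\ge0$ only increases the mass at $G_t=0$. Cauchy–Schwarz therefore gives $\rho:=m_2/m_1^2\ge2$, and also $m_3\ge m_2^2/m_1$. Consequently,
$$-\Lambda_t'''(\lambda)=m_3-3m_1m_2+2m_1^3\ge m_1^3(\rho-1)(\rho-2)\ge0 .$$
Thus $B'''\ge0$.

Fix $\theta\in(0,1/2)$ and put $u=(2-2\theta)L/\varepsilon$ and $v=(2-\theta)L/\varepsilon$. We claim that for small $\delta$, uniformly over feasible sequences,
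$$\int_u^{1/\delta}e^B\,d\lambda\ge\theta J_0/2. \tag{9}$$

Suppose first that $B'(v)\ge0$. Then $e^B$ is nondecreasing on $[0,v]$, so $\int_u^ve^B\ge\frac\theta2\int_0^ve^B$. Theorem 7 gives (9).

Otherwise $B$ attains its maximum at some $\lambda^\circ<v$, which is either $0$ or a zero of $B'$. Since $B'$ is convex and $B'(0)\le\varepsilon$,
$$\max B\le\varepsilon\lambda^\circ/2\le(1-\theta/2)L.$$
Hence $\int_0^ue^B\le u\,\delta^{-1+\theta/2}\le J_0/2$ for small $\delta$. Theorem 7 again gives (9).

Now apply Lemma 5 with $w$ the Lebesgue measure on $[u,1/\delta]$. Since $u\tau=(2-2\theta)\alpha\ln L$, for small $\delta$ we get
$$\mathbb E\,h_{\varepsilon+\tau}(S)\le\mathbb P(S=\infty)+\frac2{\theta J_0}\cdot\frac{e^{-u\tau}}{u\tau}\le\mathbb P(S=\infty)+\frac C\theta\,\delta L^{1-2\alpha+2\alpha\theta}.$$
The first term is at most $\delta$, and it vanishes for pure queries. As $\theta$ is arbitrary, both upper bounds follow.

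In particular, $\Delta^{\rm pure}(\tau)/\delta$ tends to infinity when $\alpha<1/2$ and to zero when $\alpha>1/2$. Since $\Delta^{\rm pure}$ is nonincreasing in $\tau$, this gives the stated value of $\varepsilon'$. For $\alpha>1/2$ we also have $\Delta(\tau)\le(1+o(1))\delta$, and letting $\alpha$ decrease to $1/2$ slowly enough proves the last assertion. ∎
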